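# Glauber barriers in even mixed $p$-spin glasses change only across overlap gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heat-bath dynamics for zero-field Ising spin glasses with finitely many even Gaussian interactions, at any fixed temperature. Take two independent Gibbs samples as initial states. We prove that, with high probability, their transition laws merge at time $\exp(nb_n(R)+o(n))$, where $R$ is their overlap and $b_n$ is deterministic. Up to $o(1)$, the function $b_n$ is nonincreasing on the support of the Parisi measure and constant on each interval of that support. Under a stability condition above the support, an explicit overlap threshold separates subexponential from exponential merging, and a typical Gibbs state mixes in subexponential time if and only if the threshold is zero. We verify this condition for the Sherrington–Kirkpatrick model, for every pure even $p$-spin model throughout its replica-symmetry-breaking phase, and for every finite even mixture at sufficiently low temperature.

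## 1 Introduction

The Parisi solution arranges the equilibrium states of a mean-field spin glass in a tree indexed by overlap. Physicists have long read this tree dynamically: the barrier between two states should depend on their overlap, and should grow as the overlap decreases [22, 25]. Forbidden overlaps are known to create exponential bottlenecks [3]. In contrast, the Sherrington–Kirkpatrick (SK) model has no overlap gap [15], and mixes from a typical Gibbs state in subexponential time [17].

We prove the dynamical reading of the tree, on the exponential time scale, for all finite even mixtures in zero field. The Parisi measure may have any arrangement of atoms, intervals and gaps. In particular, the theorem covers states that lie behind a gap, where no efficient algorithm is known to reach them.

### 1.1 Model and main theorems

Let $\xi(s)=\sum_p\beta_p^2s^p$ be a nonzero finite sum over even $p\ge2$. The temperature is absorbed into the coefficients. For independent standard Gaussian variables $G=(G_{i_1\dots i_p})$, define

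$$H(x)=\sum_p\frac{\beta_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p}G_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \pi(x)=e^{H(x)-F},$$

where $F$ normalizes $\pi$ on $\{-1,1\}^n$. The SK model has $\xi(s)=\beta^2s^2/2$. Let $P_t$ be the heat-bath semigroup with a rate-one clock at each site. Put

$$d_t(x,x')=\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV},\qquad \tau(x,x')=\inf\{t\ge1:d_t(x,x')\le\tfrac12\}.$$

We call $\tau$ the merging time. The overlap is $R(x,x')=x\cdot x'/n$. Write $\mathbb P_\ell$ for the joint law of the disorder and $\ell$ conditionally independent Gibbs samples. Under $\mathbb P_2$, the symbols $R,d_t,\tau$ refer to the sampled pair.

Let $\mu$ be the Parisi measure, $q_*=\max\operatorname{supp}\mu$ and $v_*=\xi'(q_*)$. Set $\alpha_v=\mu([0,s])$ when $v=\xi'(s)\le v_*$, and $\alpha_v=1$ for $v\ge v_*$. Let $\Phi$ solve

$$\Phi_v=-\tfrac12(\Phi_{yy}+\alpha_v\Phi_y^2),\qquad \Phi(v,y)=\log(2\cosh y)+\tfrac12(\xi'(1)-v)\quad(v\ge v_*).$$

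For a Brownian motion $Z$, let $dY_v=\alpha_v\Phi_y(v,Y_v)\,dv+dZ_v$ with $Y_0=0$. Define

$$M_v=\Phi_y(v,Y_v),\quad Q(v)=\mathbb EM_v^2,\quad \Gamma(s)=Q(\xi'(s)),\quad \rho(v)^2=\xi''(Q(v))\,Q'(v).$$

The identity $\Gamma(s)=s$ holds on $\operatorname{supp}\mu$. Our threshold is

$$q_\dagger=\min\{q\in[0,q_*]:\Gamma(s)=s\text{ for all }s\in[q,q_*]\}.$$

It belongs to $\operatorname{supp}\mu$, and it is zero when the support is an interval.

**Theorem 1 (The barrier function).** *For every $\xi$ as above there are deterministic functions $b_n:[-1,1]\to[0,\infty)$ with the following properties.*

*(a) For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$,*
$$\mathbb P_2\{|n^{-1}\log\tau-b_n(R)|>\varepsilon\}\le e^{-\eta n}.$$
*Moreover, each $q\in\operatorname{supp}\mu$ satisfies $\mathbb P_2\{|R-q|\le\eta\}=e^{-o(n)}$ and*
$$\mathbb P_2\{|R-q|\le\eta,\ |n^{-1}\log\tau-b_n(q)|>\varepsilon\}\le e^{-\eta n}.\tag{1}$$

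*(b) If $q<q'$ belong to $\operatorname{supp}\mu$, then $b_n(q')\le b_n(q)+o(1)$.*

*(c) If $[q,q']\subset\operatorname{supp}\mu$, then $b_n(q)-b_n(q')\to0$.*

*(d) If $q\in\operatorname{supp}\mu$ and $q<q_\dagger$, then $\liminf b_n(q)>0$.*

Thus an interval of continuous replica symmetry breaking adds no extensive barrier, wherever it lies in the tree.

Vanishing of the barrier at $q_*$ needs a hypothesis, because the Gibbs measure can shatter even when $\mu=\delta_0$ [9]. We use

$$\rho(v)<1\quad\text{for all }v>v_*.\tag{S}$$

Proposition 6 proves (S) for the SK model, for every pure even model with $q_*>0$, and for $\xi=\beta^2\xi_0$ with $\xi_0$ fixed and $\beta$ large.

**Theorem 2 (Subexponential components).** *Assume (S).*

*(a) For every $\varepsilon>0$ there is $\eta>0$ such that $\mathbb P_2\{R\ge q_\dagger-\eta,\ \tau>e^{\varepsilon n}\}\le e^{-\eta n}$ for large $n$. If $q_\dagger=0$, the restriction on $R$ can be removed.*

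*(b) If $q_\dagger>0$, then for every $\eta>0$ there is $c>0$ such that $\mathbb P_2\{R\le q_\dagger-\eta,\ \tau\le e^{cn}\}\to0$.*

*(c) Suppose that $0<u<q_\dagger$ and $\Gamma(s)\ne s$ on $[u,q_\dagger)$. There is $c>0$ such that, for every $\varepsilon\in(0,c)$ and $(G,x)\sim\mathbb P_1$,*
$$\sup_{e^{\varepsilon n}\le t\le e^{cn}}\big\|P_t(x,\cdot)-\pi(\,\cdot\mid R(x,\cdot)\ge u)\big\|_{\rm TV}\to0\quad\text{in probability}.$$

**Corollary 3 (Mixing dichotomy).** *Assume (S). Let $(G,x)\sim\mathbb P_1$ and $T(x)=\inf\{t:\|P_t(x,\cdot)-\pi\|_{\rm TV}\le1/4\}$. If $q_\dagger=0$, then for every $\varepsilon>0$ we have $T(x)\le e^{\varepsilon n}$ with probability tending to one. If $q_\dagger>0$, then for some $c>0$ we have $T(x)\ge e^{cn}$ with probability tending to one.*

In a one-step phase satisfying (S), Theorem 2 excludes extensive barriers inside a typical pure state. In the phase predicted by Gardner [10], with a gap followed by an interval, it says that all pure states above a common branch at $q_\dagger$ communicate in subexponential time.

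We do not determine the shape of $\mu$, compute the positive values of $b_n$, or prove that they converge. The results concern equilibrium initial states and make no claim about a uniformly random start.

### 1.2 Earlier results and proof ingredients

Ben Arous and Jagannath derived exponentially small spectral gaps from overlap bottlenecks [3]. Further worst-start lower bounds appear in [14, 21]. Our positive lower bounds on $b_n$ use the bottleneck mechanism of [3].

The closest upper bound is [17], which proves $T(x)\le\exp(n^{1-c})$ for a typical state of the SK model at fixed $\beta>1$. A stretched-exponential lower bound is in [18]. For SK, Corollary 3 and [15] recover subexponential mixing, without the power saving of [17]. The proof in [17] constructs an approximate sampler of the entire Gibbs measure, and uses full interval support for this purpose.

We take three ideas from [17]: the continuation of the scalar diffusion beyond the support, the rotation of Gaussian inputs, and the combination of transport and smoothing for the conditional law of the disorder. We condition on two replicas instead of one. Log-concavity also enters the recent study of static free energies in [4].

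Our starting points are the ancestor states of Chen, Panchenko and Subag [6]. We continue from them by a Hessian method in the line of Subag [23] and of Jekel, Sandhu and Shi [13]; see also [7]. The scalar guidance comes from the algorithms in [8, 16]. We prove the matrix estimate that we need, uniformly in the starting point.

### 1.3 How one chain controls all pairs

Given two Gibbs samples, the disorder is strongly log-concave. Up to symmetry, its law depends only on their overlap. Section 5 uses these facts to show that one sufficiently spread random chain, with endpoints at overlap $q$, bounds the merging time of almost every pair at that overlap. The loss is a factor $e^{o(n)}$. It therefore suffices to construct chains, and their construction need not be efficient.

Section 3 supplies ancestors at each point of the support. Section 4 continues an ancestor through an interval by a random iteration. Rotating its noise produces a chain of nearby ancestors at the top of the interval. In Section 6, descendants of these ancestors show that the barrier at the bottom is no larger than the barrier at the top. Section 7 runs the same iteration from $q_*$ to the corners of the cube and obtains a chain with no extensive barrier.

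## 2 Notation and two kinds of step

Constants may depend on $\xi$. Write $\langle x,y\rangle_n=x\cdot y/n$ and $|x|_n^2=\langle x,x\rangle_n$, and let $\operatorname{tr}$ be the trace divided by $n$. The disorder law is $\gamma$. A subscript $G$ displays dependence on the disorder. "With high probability" means with probability tending to one.

A law of $(G,x^1,\dots,x^\ell)$ is *$k$-warm* if it is at most $e^{kn}\mathbb P_\ell$. A net bound on the Gaussian tensors gives an event $\Omega$, of probability at least $1-e^{-n}$, on which

$$\sup_{|m|_n\le2}\|\nabla^jH(m)\|_{\rm op}\le C_0n^{1-j/2}\qquad(0\le j\le3).\tag{2}$$

For a function $f$ from the cube to a Hilbert space, the Dirichlet form is the sum over unordered edges

$$\mathcal E(f)=\sum_{\{x,y\}}\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}\,\|f(x)-f(y)\|^2.$$

**Lemma 4 (Cost of a step).** *There is a function $\omega(k)\to0$ as $k\downarrow0$ with the following property. Fix $k\in(0,1/2)$, and let $B(x)$ be the Hamming ball of radius $kn$. For large $n$ and $G\in\Omega$, we have $\pi(B(x))\le e^{\omega(k)n}\pi(x)$. Also, for every $f$ and $t\ge1$ there is $U\ge0$ such that*
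$$\sum_x\pi(x)U(x)\le te^{\omega(k)n}\mathcal E(f),$$
*and $\|f(x)-f(y)\|^2\le U(x)+U(y)$ whenever $y\in B(x)$ or $\tau(x,y)\le t$.*

*Proof.* The ball has at most $(e/k)^{kn}$ points. By (2), their energies are within $2C_0\sqrt k\,n$ of $H(x)$. This proves the first assertion.

Let $U_1(x)$ be $n$ times the sum of the squared increments of $f$ over the edges in $B(x)$. A shortest path gives $\|f(x)-f(y)\|^2\le U_1(x)$ for $y\in B(x)$. The same counting and energy bounds give $\sum\pi U_1\le2n(e/k)^{kn}e^{2C_0\sqrt kn}\mathcal E(f)$.

Let $U_2(x)=\sum_yP_t(x,y)\|f(x)-f(y)\|^2$. Reversibility gives $\sum\pi U_2\le2t\mathcal E(f)$. If $\tau(x,y)\le t$, the two time-$t$ states can be coupled to agree with probability at least $1/2$. Hence $\|f(x)-f(y)\|^2\le4U_2(x)+4U_2(y)$. Take $U=U_1+4U_2$. ∎

Under $\mathbb P_\ell$, the conditional density of $G$ given the spins is proportional to

$$\exp\Big(-\tfrac12\|G\|^2+\sum_{i\le\ell}H_G(x^i)-\ell F(G)\Big).$$

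Here $H_G$ is linear in $G$ and $F$ is convex. This conditional law $\lambda$ therefore has Gaussian concentration for Lipschitz functions, and satisfies the transport inequality [19]

$$W_2(\lambda',\lambda)^2\le2\,\mathrm{KL}(\lambda'\|\lambda)\quad\text{for every law }\lambda'.\tag{3}$$

Signed permutations of the sites act jointly on spins and disorder. They preserve $\mathbb P_\ell$ and the dynamics, and act transitively on pairs with a given overlap.

## 3 Scalar inputs and ancestor states

This section collects the equilibrium information. Its main outputs are the energy identities of Lemma 7 and the ancestors of Lemma 8.

### 3.1 Equilibrium inputs

Put $c(q)=\frac12\int_q^1s\xi''(s)\mu([0,s])\,ds$. The Parisi formula [11, 24] states that $\mathbb EF/n\to\mathcal P=\Phi(0,0)-c(0)$, and the minimizer $\mu$ is unique [2]. The function $\Phi$ is even in $y$, and its spatial derivatives of positive order are bounded and continuous. They are stable under step approximation of $\alpha$, and $0<\Phi_{yy}\le1$ [1]. Set

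$$a_v=\Phi_{yy}(v,Y_v),\qquad\chi(v)=\mathbb Ea_v,\qquad r(v)=\mathbb Ea_v^2.$$

Then $dM_v=a_v\,dZ_v$ and $Q'=r$. By [1, 12], zero belongs to the support, and every $q\in\operatorname{supp}\mu$ satisfies

$$\Gamma(q)=q,\qquad\Gamma'(q)\le1,\qquad\int_0^q\xi''(s)(\Gamma(s)-s)\,ds=0.\tag{4}$$

We check that $q_\dagger\in\operatorname{supp}\mu$. Otherwise $0<q_\dagger<q_*$, and $\alpha$ equals a constant $\zeta>0$ near $\xi'(q_\dagger)$. There $\phi=e^{\zeta\Phi}$ solves the backward heat equation, and $Y_v$ has density $\phi w$, where $w$ solves the forward heat equation. Thus $Q=\zeta^{-2}\int w\phi_y^2/\phi\,dy$. We have $|\partial_y\log\phi|\le1$, and $w$ has Gaussian tails. The heat-kernel formulas therefore extend to complex $v$ near this interval, with $\phi(v,y)/\phi(\operatorname{Re}v,y)$ close to one uniformly in $y$. Hence $Q$ is analytic there. The identity $\Gamma(s)=s$ then extends below $q_\dagger$, a contradiction.

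We twice use the following observation.

**(J)** *Adding a bounded continuous function $\Delta$ to the terminal datum of a Parisi recursion raises its value by at most $\log\mathbb Ee^{\Delta}$, where the expectation is along the original diffusion.*

Indeed, a step with exponent $\zeta\le1$ replaces $\Delta$ by $\zeta^{-1}\log\mathbb Ee^{\zeta\Delta}\le\log\mathbb Ee^{\Delta}$, with expectations under the original tilted step. Iteration and step approximation give (J).

**Lemma 5 (Forbidden overlaps).** *If $I\subset[0,1]$ is compact and $\Gamma(s)\ne s$ on $I$, then $\mathbb P_2\{|R|\in I\}\le e^{-cn}$ for some $c>0$ and all large $n$.*

*Proof.* For an attainable overlap $u\ge0$ and $\lambda\in\mathbb R$, the two-replica Guerra–Talagrand bound [5, 24] gives

$$\frac1n\mathbb E\log\sum_{R(x,x')=u}e^{H(x)+H(x')}\le\Psi_\lambda-\lambda u-2c(0).$$

Here $\Psi_\lambda$ is the value of the Parisi recursion with terminal datum $\log\sum_{s,s'=\pm1}e^{sy+s'y'+\lambda ss'}$ at time $\xi'(1)$. Before time $\xi'(u)$, the two fields coincide and the exponent is $\alpha/2$. Afterward, their increments are independent and the exponent is $\alpha$.

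We have $\Psi_0=2\Phi(0,0)$, and at $\lambda=0$ the mean of $ss'$ is $\Gamma(u)$. By (J) and Hoeffding's lemma, $\Psi_\lambda\le\Psi_0+\lambda\Gamma(u)+\lambda^2/2$. Optimizing gives the bound $2\mathcal P-(\Gamma(u)-u)^2/2$. Gaussian concentration, the Parisi formula and flip symmetry finish the proof. ∎

### 3.2 Stability beyond the support

For $v\ge v_*$ we have $a_v=1-M_v^2=\operatorname{sech}^2Y_v$, so $\chi=1-Q$. We also have

$$r\ge\chi/2,\qquad r'\le-r/2,\qquad\chi(v)\le e^{-(v-v_*)/2}.\tag{5}$$

We recall the argument of [17, Lemma 3], which follows [15] and does not involve $\xi$. For a step function $\alpha$, the density of $Y_v$ divided by $\cosh y$ is built from centered Gaussian convolutions and multiplications by $e^{-\zeta\Phi}$ with $\zeta\ge0$. It is thus even and nonincreasing in $|y|$. Chebyshev's association inequality and $\int\operatorname{sech}^{j+2}=\frac j{j+1}\int\operatorname{sech}^j$ give $r\ge\chi/2$ and $\mathbb Ea_v^3\ge3r/4$. These bounds pass to general $\alpha$. Now use $\chi'=-r$ and $r'=4r-6\mathbb Ea_v^3$.

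**Proposition 6 (Verification of (S)).** *Condition (S) holds if $2\xi'''<(\xi'')^2$ on $(q_*,1]$. This is the case for the SK model, for every pure even model with $q_*>0$, and for $\xi=\beta^2\xi_0$ with $\xi_0$ fixed and $\beta$ sufficiently large.*

*Proof.* Put $y=\rho^2$. Then $y(v_*)\le1$ by (4), while (5) gives

$$y'\le y\Big(y\,\frac{\xi'''(Q)}{\xi''(Q)^2}-\frac12\Big).$$

Comparison with $y'=y(y-1)/2$ shows that $y\le1$. It follows that $y'<0$ for $v>v_*$, which proves (S).

For SK, $\xi'''=0$. For $\xi=\beta^2\xi_0$, the energy formula [24] and a union bound on the maximum give
$$\frac{d\mathcal P}{d\beta}=\beta\int(\xi_0(1)-\xi_0)\,d\mu\le\sqrt{2\xi_0(1)\log2}.$$
Thus $q_*\to1$ as $\beta\to\infty$, and $\xi'''/(\xi'')^2=O(\beta^{-2})$ on $[q_*,1]$.

Finally let $\xi$ be pure of degree $p\ge4$, with $q_*>0$. The last identity in (4) and the bound $Q(v)\le\min(v,q_*)$ on $[0,v_*]$ give

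$$(1-1/p)\,q_*v_*=\int_0^{v_*}Q\,dv\le q_*v_*-q_*^2/2.$$

Hence $v_*\ge pq_*/2$ and $\xi''(q_*)\ge p(p-1)/2$. By (4) and (5), $\xi''(q_*)(1-q_*)\le2$. Therefore

$$v_*\ge\frac p2-\frac2{p-1}\ge\frac{2(p-2)}{p-1}.$$

Since $\xi'''/(\xi'')^2=(p-2)/((p-1)\xi')$, the criterion follows. ∎

### 3.3 Energy and entropy along the diffusion

For $v=\xi'(q)$, define

$$E(q)=\mathcal P+c(q)-\mathbb E[\Phi(v,Y_v)-Y_vM_v].$$

This will be the energy per site of an ancestor at overlap $q$.

**Lemma 7 (Energy identities).** *If $q_0<q_1$ and $\Gamma(s)=s$ on $[q_0,q_1]$, then $\rho=1$ on $[\xi'(q_0),\xi'(q_1)]$ and*
$$E(q_1)-E(q_0)=\int_{\xi'(q_0)}^{\xi'(q_1)}\chi\,dv.\tag{6}$$
*At the top of the support,*
$$\mathcal P-E(q_*)=\int_{v_*}^\infty\rho^2\chi\,dv+\frac12\int_{v_*}^\infty(1-\rho^2)\chi\,dv.\tag{7}$$

*Proof.* Differentiating $\xi'(Q(v))=v$ gives $\rho=1$. By Itô's formula, $\mathbb E\Phi(v,Y_v)$ has derivative $\alpha Q/2$, and $\mathbb E[Y_vM_v]$ has derivative $\alpha Q+\chi$. Thus $dE/dv=\chi+\alpha(Q-q)/2$, which proves (6).

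Let $\mathsf h(m)$ be the entropy of a sign with mean $m$. For $v\ge v_*$, consider

$$\mathbb E\,\mathsf h(M_v)+\tfrac12\big[\xi(1)-\xi(Q)-(1-Q)\xi'(Q)\big].$$

At $v_*$ it equals $\mathcal P-E(q_*)$, by the explicit form of $\Phi$. Its derivative is $-(1+\rho^2)\chi/2$, and it tends to zero by (5). This proves (7). ∎

### 3.4 Ancestors and their descendants

We use the generalized TAP theorems of [6, Theorems 1–2]. For $m\in[-1,1]^n$, let $B_{\ell,\delta}(m)$ consist of the $\ell$-tuples of spins for which every $\langle x^i,m\rangle_n$, and every $R(x^i,x^j)$ with $i\ne j$, is within $\delta$ of $|m|_n^2$. There is a deterministic function $\mathrm{TAP}(m)$ of the empirical law of $m$ with three properties.

1. For each $\eta>0$, all sufficiently small $\delta$ and all sufficiently large $\ell$, with high probability
$$\sup_m\Big|\frac1{\ell n}\log\pi^{\otimes\ell}(B_{\ell,\delta}(m))-\frac{H(m)-F}n-\mathrm{TAP}(m)\Big|\le\eta.$$
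2. For $q\in\operatorname{supp}\mu$, the maximum of $H(m)/n+\mathrm{TAP}(m)$ over $|m|_n^2=q$ converges in probability to $\mathcal P$.
3. If $|m|_n^2=q$, then $\mathrm{TAP}(m)\le n^{-1}\sum_i\Lambda(m_i)-c(q)$, where $\Lambda(a)=\inf_y[\Phi(\xi'(q),y)-ay]$. This follows by inserting $\mu$ into the infimum that defines TAP.

**Lemma 8 (Ancestors).** *For each $q\in\operatorname{supp}\mu$ there is $m^q=m^q(G)\in[-1,1]^n$ with $|m^q|_n^2=q$ such that, in probability, $H(m^q)/n\to E(q)$ and the empirical law of $m^q$ converges to the law of $M_{\xi'(q)}$.*

*For all $\eta,\iota>0$ the following holds with high probability. Every rearrangement $m$ of the coordinates of $m^q$ with $H(m)\ge n(E(q)-\eta)$ admits a probability $\nu_m$ on the cube satisfying*
$$\nu_m\le e^{6\eta n}\pi,\qquad\sup_{|w|_n\le1}\int\langle x-m,w\rangle_n^2\,\nu_m(dx)\le\iota.\tag{8}$$

*Proof.* Let $m^q$ be a maximizer in property 2, and put $v=\xi'(q)$. For $q=0$ the first assertion is immediate.

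**The empirical law.** For a continuous function $g$ on $[-1,1]$, Guerra's interpolation [11] gives

$$\frac1n\mathbb E\max_{|m|_n^2=q}\Big[H(m)+\sum_ig(m_i)\Big]\le\Phi^g(0,0)-c(0)+c(q).$$

Here $\Phi^g$ solves the Parisi equation on $[0,v]$ with terminal datum $\max_{|a|\le1}[ay+g(a)]$. The interpolation applies with the maximum taken inside the cascade sum. Its covariance difference $\xi(u)-\xi(s)-(u-s)\xi'(s)$ is nonnegative by convexity, and vanishes on the diagonal because the self-overlap is exactly $q$.

Take $g=\Lambda+\lambda\varphi$ with $\varphi$ continuous. At $\lambda=0$, the terminal datum is $\Phi(v,y)$, and its unique maximizer is $a=\Phi_y(v,y)$. Its change is at most $|\lambda|\|\varphi\|_\infty$ in absolute value and has derivative $\varphi(\Phi_y(v,y))$ at zero. By (J), the right side above is at most

$$\mathcal P+c(q)+\lambda\mathbb E\varphi(M_v)+o(|\lambda|).$$

On the other hand, properties 2 and 3 give

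$$\frac1n\Big[H(m^q)+\sum_i\Lambda(m_i^q)\Big]\ge\mathcal P+c(q)-o_{\mathbb P}(1).$$

Apply Gaussian concentration to the maximum, subtract, and let $\lambda\to0$ from both sides. This shows that $n^{-1}\sum_i\varphi(m_i^q)\to\mathbb E\varphi(M_v)$. The case $\lambda=0$ then identifies the energy, since $\Lambda$ is continuous and $\Lambda(M_v)=\Phi(v,Y_v)-Y_vM_v$.

**The descendant law.** Rearrangement preserves TAP. Properties 1 and 2 thus give $\pi^{\otimes\ell}(B_{\ell,\delta}(m))\ge e^{-2\eta\ell n}$ simultaneously for the vectors in the statement. Condition $\pi^{\otimes\ell}$ on this set, and let $\nu$ be its one-replica marginal. Superadditivity of relative entropy gives $\mathrm{KL}(\nu\|\pi)\le2\eta n$.

The vectors $x^i-m$ have normalized norm at most two, and their normalized inner products are at most $3\delta$ in absolute value. Their Gram matrix has norm at most $4+3\ell\delta$. By exchangeability, $\int\langle x-m,w\rangle_n^2\,d\nu\le4/\ell+3\delta$. Markov's inequality shows that $\{\nu\le e^{5\eta n}\pi\}$ has $\nu$-mass at least $1/2$. Condition on this set, and take $\ell$ large and $\delta$ small. ∎

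If $x\sim\nu_m$ and $x'\sim\nu_{m'}$ are independent, then (8) gives

$$\mathbb E\big(R(x,x')-\langle m,m'\rangle_n\big)^2\le4\iota.\tag{9}$$

Taking $m=m'=m^q$ shows that

$$\mathbb P_2\{|R-q|\le\eta\}=e^{-o(n)}\qquad(q\in\operatorname{supp}\mu,\ \eta>0).\tag{10}$$

**Lemma 9 (Isosceles triples).** *Let $q<q'$ belong to $\operatorname{supp}\mu$, and let $\eta>0$. For large $n$ there is an $\eta$-warm law of $(G,x,x',y)$ under which $R(x,x')$ is within $\eta$ of $q'$, and $R(x,y),R(x',y)$ are within $\eta$ of $q$.*

*Proof.* Add $\iota H'$ to $H$, where $H'$ is independent and has mixture $\sum_{p\ge2}4^{-p}s^p$. This model is generic. Its limiting overlap array is ultrametric, satisfies the Ghirlanda–Guerra identities, and has its Parisi measure $\mu_\iota$ as overlap law [20, Chapters 2–3]. Uniqueness and continuity of the Parisi problem give $\mu_\iota\to\mu$ as $\iota\downarrow0$.

Take small disjoint open intervals $I\ni q$ and $I'\ni q'$. The identities give limiting probability at least $\mu_\iota(I)\mu_\iota(I')/2>0$ to $\{R(x,x')\in I',\,R(x,y)\in I\}$. Ultrametricity then forces $R(x',y)\in I$. With high probability the perturbed Gibbs measure is at most $e^{C\iota n}\pi$. Condition on these events, with $\iota$ small. ∎

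## 4 A Hessian continuation from an ancestor

An ancestor depends on all of the disorder, so Gaussian conditioning along an iteration started there is unavailable. We instead use matrix estimates that hold at all points simultaneously.

### 4.1 Construction

Fix $q_0\in\operatorname{supp}\mu$, $v_0=\xi'(q_0)$ and $V>v_0$. Assume that $\rho\le1$ on $[v_0,V]$, and fix $\kappa\in(0,1)$.

Write $a_v=\hat a(v,M_v)$. The function $\hat a$ is continuous, and is even and locally Lipschitz in its second argument on $(-1,1)$. Cut it off symmetrically near $\pm1$, add a small positive constant, and take the Euler scheme with step $h=(V-v_0)/K$. This produces even Lipschitz functions $a_j:\mathbb R\to(0,2]$, bounded away from zero, and a scalar chain

$$N_0=M_{v_0},\qquad N_{j+1}=N_j+\sqrt h\,a_j(N_j)g_j,$$

with independent standard Gaussian $g_j$. Put $v_j=v_0+jh$ and

$$Q_j=\mathbb EN_j^2,\qquad\chi_j=\mathbb Ea_j(N_j),\qquad r_j=\mathbb Ea_j(N_j)^2,\qquad s_j=\kappa^2\xi''(Q_j).$$

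The martingale $M$ stays in $(-1,1)$ up to time $V$. By localization and convergence of Euler schemes, we can make $(Q_j,\chi_j,r_j)$ uniformly as close as desired to $(Q,\chi,r)(v_j)$, and $N_K$ as close as desired to $M_V$ in $W_2$. We always make these errors small enough that $\max_js_jr_j<1$. All these parameters are fixed before $n\to\infty$.

For $m\in\mathbb R^n$, define

$$L_j(m)=\operatorname{diag}\big(1/a_j(m_i)\big)+s_j\chi_jI-\kappa\nabla^2H(m),\qquad A_j(m)=\sqrt{1-s_jr_j}\;f(L_j(m)).$$

Here $f$ is smooth and compactly supported, and $f(x)=1/x$ on a sufficiently large compact subinterval of $(0,\infty)$. With independent standard Gaussian vectors $z_j$, run

$$m^{(0)}=m^{q_0},\qquad m^{(j+1)}=m^{(j)}+\sqrt h\,A_j(m^{(j)})z_j.\tag{11}$$

### 4.2 Uniform matrix estimates and the output

**Lemma 10 (Uniform resolvent estimates).** *Fix $j$ and $\omega_n\to0$. Let $\mathcal S_n$ consist of the $m$ with $|m|_n\le2$ for which the averages of $m_i^2,a_j(m_i),a_j(m_i)^2$ are within $\omega_n$ of $Q_j,\chi_j,r_j$. Uniformly on $\mathcal S_n$, in probability,*
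$$\frac1n\sum_i\big|(A_j^2)_{ii}-a_j(m_i)^2\big|\to0,\qquad\operatorname{tr}A_j\to\sqrt{1-s_jr_j}\,\chi_j,$$
$$\tfrac12\operatorname{tr}\big(\nabla^2H\,A_j^2\big)\to\kappa\xi''(Q_j)\chi_jr_j.$$

*Proof.* Omit the index $j$. First take a deterministic $m\in\mathcal S_n$. Write $a_i$ for the coefficient at $m_i$, and let a bar denote an average over $i$.

Differentiating the covariance $n\xi(\langle m,m'\rangle_n)$ shows that $\kappa\nabla^2H(m)$ has the law of a GOE matrix with off-diagonal variance $(s+o(1))/n$, plus a matrix of rank at most two and expected Frobenius norm $O(1)$. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm. To compute the limiting means, we may therefore take $L=D-W$, where $D=\operatorname{diag}(1/a_i)+s\chi I$ and $W$ is GOE with off-diagonal variance $s/n$.

**A spectral gap.** Apply Sudakov–Fernique to compare $u^{\mathsf T}Wu$ with $2\sqrt{s/n}\,g\cdot u$ on the unit sphere. Completing the square gives, for $0<\lambda<1/2$,

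$$\mathbb E\lambda_{\min}(L)\ge s\chi+\lambda-s\,\overline{\frac a{1-\lambda a}}=\lambda\Big(1-s\,\overline{\frac{a^2}{1-\lambda a}}\Big)+o(1).$$

For small $\lambda$ this is bounded below by a positive constant, because $sr<1$. By concentration, we can fix $f$ so that $S=f(L)$ equals $L^{-1}$, also in a neighborhood of $L$, outside an exponentially unlikely event.

**The means.** Let $\tau_1=\mathbb E\operatorname{tr}S$ and $\tau_2=\mathbb E\operatorname{tr}S^2$. Both traces have variance $O(n^{-2})$. Gaussian integration by parts in $LS=I$ and $LS^2=S$ gives

$$(D-s\tau_1)\mathbb ES=I+o(1),\qquad(D-s\tau_1)\mathbb ES^2=(1+s\tau_2)\mathbb ES+o(1),$$

with errors in operator norm. Put $e_i=\mathbb ES_{ii}$. Then

$$e_i-a_i=s(\tau_1-\chi)a_ie_i+o(1),\qquad\mathbb E(S^2)_{ii}=(1+s\tau_2)e_i^2+o(1).$$

Averaging the second identity gives $s\overline{e^2}\le1+o(1)$. Hence $s\,\overline{ae}\le\sqrt{sr}+o(1)$, which is bounded away from one. Averaging the first identity now forces $\tau_1\to\chi$. Consequently $e_i=a_i+o(1)$ and $\mathbb E(S^2)_{ii}=a_i^2/(1-sr)+o(1)$. Finally,

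$$\mathbb E\operatorname{tr}(WS^2)=\mathbb E\operatorname{tr}(DS^2)-\mathbb E\operatorname{tr}(LS^2)\to\frac{2s\chi r}{1-sr}.$$

**Uniformity.** The map $G\mapsto\nabla^2H(m)$ is $O(n^{-1/2})$-Lipschitz into Frobenius norm. For every bounded diagonal matrix $J$, the quantities $\operatorname{tr}f(L)$, $\operatorname{tr}(Jf(L)^2)$ and $\operatorname{tr}(Lf(L)^2)$ are thus $O(1/n)$-Lipschitz in $G$. Each fixed deviation has probability at most $2e^{-cn^2}$. We can take a union bound over all sign matrices $J$, over $J=D$, and over a $1/n$-net of $\mathcal S_n$. On $\Omega$,

$$n^{-1/2}\|L(m)-L(m')\|_{\rm F}\le C|m-m'|_n,\tag{12}$$

which extends the estimates from the net to $\mathcal S_n$. ∎

To measure the entropy of the output, set $\vartheta_j=\sqrt{h(1-\rho(v_j)^2)}$ and

$$\mathcal L(x)=\sum_{j<K}\Big[\vartheta_j(x-m^{(j)})\cdot z_j-\tfrac12\vartheta_j^2\|x-m^{(j)}\|^2\Big].$$

Successive Gaussian integrations show that $\mathbb E[e^{\mathcal L(x)}\mid G]=1$ for each fixed $x$.

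**Proposition 11 (Continuation).** *For every $\eta>0$, the parameters can be chosen with $h\le\eta$ and $\max_j|Q_j-Q(v_j)|\le\eta$ so that the following hold with high probability.*

*(i) The empirical law of $m^{(K)}$ is within $\eta$ of the law of $M_V$ in $W_2$.*

*(ii) $H(m^{(K)})/n\ge E(q_0)+\int_{v_0}^V\rho^2\chi\,dv-\eta$.*

*(iii) If $q_0=q_*$, then $\mathcal L(m^{(K)})/n\ge\frac12\int_{v_*}^V(1-\rho^2)\chi\,dv-\eta$.*

*Further, fix $j_0\le K$ and an independent copy $z'$ of the noise. Let $m(\theta)$ be the output when $z_j$ is replaced by $z_j\cos\theta+z_j'\sin\theta$ for $j\ge j_0$. For a constant $C_1$ independent of $n$, and fixed angles,*
$$|m(\theta)-m(\theta')|_n\le C_1|\theta-\theta'|+o_{\mathbb P}(1),\qquad\langle m(0),m(\pi/2)\rangle_n=Q_{j_0}+o_{\mathbb P}(1).\tag{13}$$

*Proof.* Given the past, $A_jz_j$ is a centered Gaussian vector whose covariance has bounded operator norm. Its empirical averages and normalized quadratic forms therefore concentrate. By induction and the diagonal estimate in Lemma 10, the empirical law of $m^{(j)}$ converges in $W_2$ to that of $N_j$. In particular $m^{(j)}\in\mathcal S_n$ with high probability, for some $\omega_n\to0$. This proves (i).

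Expand $H$ to second order over one step. The linear term is $o_{\mathbb P}(n)$. By (2), the remainder is $O(nh^{3/2})$, with a constant independent of the cutoff and of $\kappa$. Lemma 10 gives

$$\frac{H(m^{(K)})}n=E(q_0)+\sum_{j<K}h\kappa\xi''(Q_j)\chi_jr_j+O(V\sqrt h)+o_{\mathbb P}(1).$$

Choose $\kappa$ close to one, then the cutoff, then $h$. This proves (ii).

Similarly,
$$\langle m^{(K)}-m^{(j)},z_j\rangle_n\to\sqrt{h(1-s_jr_j)}\,\chi_j,\qquad|m^{(K)}-m^{(j)}|_n^2\to Q_K-Q_j.$$
The limit of $\mathcal L(m^{(K)})/n$ is therefore as close as desired to

$$\int_{v_0}^V\Big[\sqrt{(1-\rho^2)(1-\kappa^2\rho^2)}\,\chi-\tfrac12(1-\rho^2)(Q(V)-Q)\Big]dv.$$

When $v_0=v_*$ we have $Q(V)-Q\le\chi$, and (iii) follows.

For (13), write the difference of two increments as $\sqrt h$ times $(A-\tilde A)z+\tilde A(z-\tilde z)$. By (12) and concentration, the first term has normalized norm at most a constant times the current distance, plus $o_{\mathbb P}(1)$. The second has normalized norm $O(|\theta-\theta'|)+o_{\mathbb P}(1)$. Induction proves the first estimate. At angles $0$ and $\pi/2$, the runs agree until $j_0$ and then have conditionally independent centered increments. Each later step changes their normalized inner product by $o_{\mathbb P}(1)$. ∎

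## 5 Smoothing and transfer between pairs

We now show that a single warm chain controls almost all pairs at the overlap of its endpoints. Working with Dirichlet forms avoids the squaring in Cheeger's inequality, and so preserves the exponent.

**Proposition 12 (Transfer).** *For every $\varepsilon>0$ there is $k>0$ such that the following holds for each fixed $L$ and all large $n$, uniformly in $t\ge1$ and $q\in[-1,1]$. Suppose that random variables $(G,X_0,\dots,X_L)$ satisfy:*

1. *each $(G,X_l)$ is $k$-warm, and so is $(G,X_0,X_L)$;*
2. *$|R(X_0,X_L)-q|\le k$;*
3. *each consecutive pair has Hamming distance at most $kn$ or merging time at most $t$.*

*Then, with $T=te^{\varepsilon n}$,*
$$\mathbb P_2\{|R-q|\le k,\ d_T>e^{-kn}\}\le e^{-kn}.\tag{14}$$

*Proof.* Suppose that (14) fails. For some attainable overlap $q'$ with $|q'-q|\le k$, the event $\{R=q',\,d_T>e^{-kn}\}$ then has probability at least $e^{-2kn}$. Write $\mathbf x=(x,x')$ and $\Pi_G(\mathbf x)=\pi_G(x)\pi_G(x')$. All densities below are relative to $\gamma$ times counting measure. Let $w'_G(\mathbf x)$ be the density of $\mathbb P_2$ conditioned on this event.

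**A function that separates the unmerged pairs.** Define a function from the cube to $L^2([0,T]\times\{-1,1\}^n)$ by

$$\psi_G(x)(s,y)=\sqrt{P_s(x,y)/T}.$$

Hellinger distance dominates total variation, and $d_s$ is nonincreasing. Hence $\|\psi_G(x)-\psi_G(x')\|\ge d_T(x,x')$, so

$$w'_G(\mathbf x)\le e^{4kn}\,\Pi_G(\mathbf x)\,\|\psi_G(x)-\psi_G(x')\|^2.\tag{15}$$

Put $f_s^y=P_s(y,\cdot)/\pi$. Its relative entropy starts at $\log(1/\pi(y))$ and decreases at rate at least $4\mathcal E(\sqrt{f_s^y})$. By reversibility,

$$\mathcal E_G(\psi_G)=\frac1T\int_0^T\sum_y\pi(y)\,\mathcal E\big(\sqrt{f_s^y}\big)\,ds\le\frac nT.\tag{16}$$

**An inequality for the endpoints.** Condition the given chain on $G\in\Omega$, which costs at most a factor two. Append a spin $X_{L+1}$, obtained by flipping at most $kn$ coordinates of $X_L$, such that $R(X_0,X_{L+1})=q'$. Then apply an independent uniform signed permutation to the disorder and the whole chain. Let $w_G(\mathbf x)$ be the resulting density of $(G,X_0,X_{L+1})$.

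Lemma 4 and Cauchy–Schwarz along the chain give a number $k_1\ge2k$, tending to zero with $k$, such that

$$w_G\le e^{k_1n}\Pi_G,\qquad\sum_{\mathbf x}w_G(\mathbf x)\|f(x)-f(x')\|^2\le te^{k_1n}\mathcal E_G(f)\tag{17}$$

for almost every $G$ and all $f$. Factors depending only on $L$ are absorbed for large $n$.

**Comparison after smoothing.** Both $w$ and $w'$ are invariant under signed permutations. Their spin marginals are thus the same: uniform on pairs with overlap $q'$. Each has relative entropy at most $k_1n$ with respect to $\mathbb P_2$. The entropy chain rule and (3) give a coupling of the two laws in which the spins agree and the disorders have mean squared distance at most $8k_1n$.

Set $\delta=\sqrt{k_1}$. In both laws, replace $G$ by $\sqrt{1-\delta}\,G$ plus independent Gaussian noise of variance $\delta$. Call the resulting densities $\bar w,\bar w'$. Convexity of relative entropy and the formula for shifted Gaussians give $\mathrm{KL}(\bar w\|\bar w')\le4k_1n/\delta$. By Jensen's inequality,

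$$\log\int\sum_{\mathbf x}\frac{\bar w\,\bar w'}{\Pi}\,d\gamma\ \ge\ \mathrm{KL}(\bar w\|\mathbb P_2)-\mathrm{KL}(\bar w\|\bar w')\ \ge\ -4\delta n.\tag{18}$$

Let $G^\circ$ be standard Gaussian. Given $G^\circ$, let $G,G'$ be independent with law $N(\sqrt{1-\delta}\,G^\circ,\delta I)$. The integral in (18) equals

$$\mathbb E\sum_{\mathbf x}\frac{w_G(\mathbf x)\,w'_{G'}(\mathbf x)}{\Pi_{G^\circ}(\mathbf x)}.$$

Put $\Delta=\max|H_G-H_{G^\circ}|+\max|H_{G'}-H_{G^\circ}|$, with maxima over the cube. Then $\Pi_{G'}\le e^{4\Delta}\Pi_{G^\circ}$ and $\mathcal E_G\le e^{2\Delta}\mathcal E_{G'}$. Apply (15), then (17) with $f=\psi_{G'}$, and then (16). The integral is at most

$$\frac{nt}T\,e^{(4k+k_1)n}\,\mathbb Ee^{6\Delta}.$$

Each energy difference is Gaussian with variance $O(\delta n)$. A union bound and Gaussian concentration give $\mathbb Ee^{6\Delta}\le e^{C\sqrt\delta\,n}$. Together with (18), this yields $\varepsilon\le Ck_1^{1/4}+o(1)$, which is false for small $k$. ∎

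## 6 The barrier as a function of overlap

We apply the transfer principle to chains of one step, of two steps, and of a fixed large number of steps.

*Proof of Theorem 1(a).* By (10), compactness and a diagonal argument, choose $k_n\to0$ with $k_n\ge2/n$ such that $\mathbb P_2\{|R-q|\le k_n\}\ge e^{-k_nn}$ for all $q\in\operatorname{supp}\mu$. For any $q\in[-1,1]$, let $t_n(q)$ be a median of $\tau$ conditional on $|R-q|\le k_n$. Set $b_n(q)=n^{-1}\log t_n(q)$.

Take $k$ from Proposition 12, and suppose that the conditioning event has probability greater than $2e^{-kn}$. Conditioning further on $\tau\le t_n(q)$ gives a warm chain with one step. Hence

$$\mathbb P_2\{|R-q|\le k,\ \tau>t_n(q)e^{\varepsilon n}\}\le e^{-kn}.$$

We also have

$$\mathbb P_2\{|R-q|\le k,\ \tau\le t_n(q)e^{-2\varepsilon n}\}\le e^{-kn}.$$

Otherwise, conditioning on this event would give another warm chain. The proposition would then bound the mass of $\{|R-q|\le k,\ \tau>t_n(q)e^{-\varepsilon n}\}$ by $e^{-kn}$, contrary to the definition of the median.

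These estimates prove (1), after renaming $\varepsilon$. They also apply at every attainable overlap of probability greater than $2e^{-kn}$. Summing over the $n+1$ overlaps proves the first assertion. ∎

We shall use the following consequence of (1). If a pair is $(\eta/2)$-warm and its overlap is within $\eta$ of $q\in\operatorname{supp}\mu$, then its merging time is at most $t_n(q)e^{\varepsilon n}$ with high probability.

*Proof of Theorem 1(b).* Take the triple of Lemma 9 with a sufficiently small tolerance. With high probability, both steps of the chain $x,y,x'$ have merging time at most $t_n(q)e^{\varepsilon n}$. Condition on this event and apply Proposition 12 at $q'$. It gives $b_n(q')\le b_n(q)+2\varepsilon$ for large $n$. ∎

Part (c) follows from (b) and the next proposition.

**Proposition 13 (Crossing an interval).** *Let $q_0<q_1$ belong to $\operatorname{supp}\mu$, with $\Gamma(s)=s$ on $[q_0,q_1]$. For every $\varepsilon>0$ there is $k>0$ such that, for each $q\in[q_0,q_1]$ and large $n$, (14) holds with $T=t_n(q_1)e^{2\varepsilon n}$.*

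*Proof.* Let $\eta$ be small. Apply Proposition 11 from $m^{q_0}$ with $V=\xi'(q_1)$, and choose $j_0$ with $|Q_{j_0}-q|\le2\eta$. Take a grid $0=\theta_0<\dots<\theta_L=\pi/2$ of mesh at most $\eta/C_1$. Its size does not depend on $n$.

**A chain of ancestors.** Let $m_l$ be the rearrangement of $m^{q_1}$ closest to $m(\theta_l)$. By Lemma 8 and Proposition 11(i), $|m_l-m(\theta_l)|_n\le2\eta$ for all $l$ with high probability. Proposition 11(ii), (6) and (2) give

$$H(m_l)\ge n(E(q_1)-C\eta).$$

By (13), $\langle m_l,m_{l+1}\rangle_n=q_1+O(\eta)$ and $\langle m_0,m_L\rangle_n=q+O(\eta)$. The constants here depend only on $\xi$.

**A chain of spins.** On this event, draw $X_l\sim\nu_{m_l}$ conditionally independently. By (8), every pair of these spins with distinct indices is $O(\eta)$-warm. Choose $\iota$ much smaller than $\eta^2/L$. By (9), with probability at least $3/4$ all consecutive overlaps are $q_1+O(\eta)$ and $R(X_0,X_L)=q+O(\eta)$.

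For sufficiently small $\eta$, (1) shows that all consecutive merging times are at most $t_n(q_1)e^{\varepsilon n}$, outside a further event of probability $o(1)$. Condition on these properties, which costs at most a factor two, and apply Proposition 12. ∎

For the lower bound, put $\mathcal C_u(x)=\{y:R(x,y)\ge u\}$. Suppose that $0<u<1$ and $\Gamma(u)\ne u$. By Lemma 5, overlaps near $u$ have probability at most $e^{-4cn}$ for some $c>0$. Draw $(G,x,y)\sim\mathbb P_2$ and run the dynamics from $y$. It is stationary, its total jump rate is at most $n$, and one jump changes the overlap by $2/n$. Therefore

$$\mathbb P\{\text{the trajectory enters or leaves }\mathcal C_u(x)\text{ by time }e^{cn}\}\le e^{-2cn}.\tag{19}$$

*Proof of Theorem 1(d).* Choose $u\in(q,q_\dagger)$ with $\Gamma(u)\ne u$. Apply Lemma 9 to $q<q_*$, with a tolerance smaller than $c$ and small enough that $x'\in\mathcal C_u(x)$ and $y\notin\mathcal C_u(x)$. By (19) and warmness, the trajectories from $x'$ and $y$ remain on their respective sides until time $e^{cn}$ with high probability. Thus $\tau(x',y)>e^{cn}$ with high probability. For a sufficiently small tolerance, (1) now gives $b_n(q)\ge c/2$. ∎

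## 7 From the top barrier to typical-state mixing

Assume (S) throughout this section. We first construct a warm chain of short Hamming steps above one ancestor at $q_*$.

**Proposition 14 (No barrier at the top).** *For every $\varepsilon>0$ there is $k>0$ such that (14) holds for large $n$ with $q=q_*$ and $T=e^{\varepsilon n}$. In particular, $b_n(q_*)\to0$.*

*Proof.* Run (11) from $m^{q_*}$, and let $X$ be the coordinatewise sign of $m^{(K)}$, with ties resolved as $+1$. By Proposition 11(i),

$$|X-m^{(K)}|_n\le\sqrt{\chi(V)}+\eta$$

with high probability. Replacing $m^{(K)}$ by $X$ changes $H/n$ and $\mathcal L/n$ by at most $C(1+V)(\sqrt{\chi(V)}+\eta)$. For $\mathcal L$, this uses $\sum_j\vartheta_j^2\le V$ and concentration of $|\sum_j\vartheta_jz_j|_n$.

Let $\mathsf e$ and $\mathsf s$ be the first and second terms on the right of (7), and fix $\eta'>0$. By (5), we can choose $V$ large and then $\eta$ small so that the event

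$$\mathcal G=\big\{H(X)\ge n(E(q_*)+\mathsf e-\eta'),\ \ \mathcal L(X)\ge n(\mathsf s-\eta'),\ \ F\le n(\mathcal P+\eta')\big\}$$

has high probability. Since $\mathbb E[e^{\mathcal L(x)}\mid G]=1$, we have $\mathbb P\{X=x,\mathcal G\mid G\}\le e^{-n(\mathsf s-\eta')}$. Whenever this probability is nonzero, (7) gives $\pi(x)\ge e^{-n(\mathsf s+2\eta')}$. Therefore

$$\mathbb P\{X=x,\mathcal G\mid G\}\le e^{3\eta'n}\pi(x).\tag{20}$$

Rotate all of the noise, taking $j_0=0$ in (13), and round the outputs on a sufficiently fine fixed grid. Each resulting spin $X_l$ satisfies (20). The first and last runs are independent given $G$, so their pair satisfies the product bound. By (13) and the rounding estimate, the normalized Hamming steps and $|R(X_0,X_L)-q_*|$ can be made arbitrarily small with high probability. Condition on these events and apply Proposition 12 with $t=1$. ∎

*Proof of Theorem 2.* **Merging above the threshold.** Propositions 13 and 14 apply at every $q\in[q_\dagger,q_*]$. Cover this interval by finitely many of their overlap windows. For $v>v_*$, condition (S) gives $\xi'(Q(v))<v$. Thus $\Gamma(s)<s$ on $(q_*,1]$, and Lemma 5 disposes of the larger overlaps. For every $\varepsilon>0$ we obtain $\eta>0$ such that

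$$\mathbb E\big[d_{e^{\varepsilon n}};\ R\ge q_\dagger-\eta\big]\le e^{-2\eta n}.\tag{21}$$

Suppose that $q_\dagger=0$. Overlaps below $-q_*-\eta$ are exponentially rare, which settles the case $q_*=0$. Otherwise, for $q\in[0,q_*]$ take the endpoints $X_0,X_L$ from the proof of Proposition 13. Draw $y$ conditionally independently from the descendant law of the ancestor $m^0=0$. By flip symmetry, the chain $X_0,y,-X_L$ is as warm as desired. By (8), its two consecutive overlaps are close to zero with probability close to one, so (21) bounds their merging times. Proposition 12 now applies at $-q$. After adjusting $\varepsilon$ and $\eta$, (21) holds without its restriction on $R$. This proves (a).

**The mass of a cluster.** Let $u'<q_\dagger$, and put $Z=\log\pi(\mathcal C_{u'}(x))\le0$. For fixed $x$, this is an $O(\sqrt n)$-Lipschitz function of $G$. Its law under $\mathbb P_1(\cdot\mid x)$ does not depend on $x$, and it has Gaussian concentration. By (10), $\mathbb Ee^Z=\mathbb P_2\{R\ge u'\}=e^{-o(n)}$. A median below $-\varepsilon n$ would make this expectation exponentially small. Hence

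$$n^{-1}\log\pi(\mathcal C_{u'}(x))\to0\quad\text{in probability}.\tag{22}$$

**Confinement.** Let $0<u<q_\dagger$ with $\Gamma(u)\ne u$, and take $c$ from (19). Fix $\varepsilon\in(0,c)$. Choose $u'\in[u,q_\dagger)$ so close to $q_\dagger$ that (21) covers all overlaps at least $u'$. Write $\pi_x=\pi(\cdot\mid\mathcal C_{u'}(x))$. By (21), (22) and contraction of total variation,

$$\sup_{t\ge e^{\varepsilon n}}\|P_t(x,\cdot)-\pi_xP_t\|_{\rm TV}\to0\quad\text{in probability}.\tag{23}$$

By (19) and (22), a trajectory started from $\pi_x$ stays in $\mathcal C_u(x)$ until time $e^{cn}$ with high probability. Therefore

$$P_{e^{cn}}(x,\mathcal C_u(x))\to1\quad\text{in probability}.\tag{24}$$

If a second Gibbs sample $x'$ has $R(x,x')<u$, then (19) shows that its trajectory stays outside $\mathcal C_u(x)$, except with probability $o(1)$. By the definition of $q_\dagger$, we may take $u$ arbitrarily close to it. This proves (b).

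**The limiting law.** Under the hypothesis of (c), Lemma 5 shows that $\mathbb P_2\{u\le R\le u'\}$ is exponentially small. By (22), we may replace $\pi_x$ in (23) by $\pi(\cdot\mid\mathcal C)$, where $\mathcal C=\mathcal C_u(x)$. Stationarity gives $\pi(\cdot\mid\mathcal C)P_t\le\pi/\pi(\mathcal C)$. The distance of this law from $\pi(\cdot\mid\mathcal C)$ is therefore exactly its mass outside $\mathcal C$. By (19) and (22), that mass tends to zero in probability, uniformly for $t\le e^{cn}$. This proves (c). ∎

*Proof of Corollary 3.* If $q_\dagger=0$, use $\|P_t(x,\cdot)-\pi\|_{\rm TV}\le\sum_{x'}\pi(x')d_t(x,x')$ and the unrestricted form of (21). If $q_\dagger>0$, flip symmetry gives $\pi(\mathcal C_u(x))\le1/2$ for $u>0$. By (24), the distance from equilibrium at time $e^{cn}$ is at least $1/2-o_{\mathbb P}(1)$. ∎
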